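# Tight Bounds on Cross-Monotonic Cost Sharing for Buy-at-Bulk Network Design Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider undirected network design games in which every user routes a demand between two vertices and every edge has its own nondecreasing subadditive cost function. We give a cost sharing method that is cross-monotonic, competitive, and computable in polynomial time. For $k$ participating users it recovers an $\Omega(1/\log k)$-fraction of the cost of a network constructed in expected polynomial time. For arbitrary demands this fraction is optimal, even with a common root and unlimited computation. For $n$ potential users with polynomially bounded demand ratios, a variant of the method yields a group-strategyproof mechanism that approximates the social cost within $O(\log n\log\log n)$.

**Keywords**

game theory, buy-at-bulk network design, cost sharing method, cross-monotonic, group-strategyproof mechanism

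## 1 Introduction

We ask how the users of a network with economies of scale can divide its cost. There is a set $U$ of $n$ potential users, and user $j$ has a private *utility* $u_j$ for being connected. Let $C^*(Q)$ be the optimal cost of serving $Q\subseteq U$, and let $C(Q)$ be the cost of the network that is actually built.

A *cost sharing method* assigns a share $\xi_j(Q)\ge 0$ to each $j\in Q$. It is *cross-monotonic* if $\xi_j(Q')\ge\xi_j(Q)$ whenever $j\in Q'\subseteq Q$. It is *competitive* if $\sum_{j\in Q}\xi_j(Q)\le C^*(Q)$. It *recovers a $1/\beta$-fraction* of the cost if $\sum_{j\in Q}\xi_j(Q)\ge C(Q)/\beta$. Moulin and Shenker [13] showed that a cross-monotonic method gives a *group-strategyproof* mechanism, one that no coalition can profitably manipulate. The mechanism starts with $U$ and keeps removing users whose shares exceed their bids.

A constant fraction can be recovered for Steiner tree [8], Steiner forest [9], facility location and single-source rent-or-buy [14, 10, 6], and connected facility location [10]. In all these games, the edges that offer an economy of scale within the network offer the same one, up to a multiplier. In contrast, Immorlica, Mahdian and Mirrokni [7] proved that only an $O(1/n)$-fraction can be recovered for set cover, which is a network design game with node costs or directed edges. Roughgarden and Sundararajan [15] asked which cost functions admit such mechanisms with good cost recovery and efficiency.

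Between these extremes lies *non-uniform buy-at-bulk* network design, where the graph is undirected and each edge has its own cost function. As an optimization problem it has an $O(\log k)$-approximation for a single source [11]. For $k$ arbitrary pairs, Chekuri et al. [2] obtained $O(\log^4k)$, and Gholami and Hajiaghayi [4] recently obtained $O(\log k)$ by LP rounding. These algorithms do not provide cross-monotonic shares. We know of no earlier nontrivial cross-monotonic method for the non-uniform game, even with a single source.

**Contributions of this Paper.** We determine the recoverable fraction for this game up to a constant factor.

- With arbitrary demands and a single source, no competitive cross-monotonic method recovers more than an $O(1/\log n)$-fraction. With unit demands the bound is $O(\log\log n/\log n)$ (Theorem 1).
- With arbitrary pairs and demands, an $\Omega(1/\log k)$-fraction can be recovered, where $k=|Q|$ (Theorem 2).
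- A variant approximates the social cost within $O(\log(n\Delta)\log\log n)$, where $\Delta$ is the ratio of the largest to the smallest demand. For unit demands this is optimal among competitive cross-monotonic methods up to a factor $O((\log\log n)^2)$ (Theorem 3).

As in Pál and Tardos [14] and Leonardi and Schäfer [10], a *ghost process* defines the shares and a separate algorithm builds the network. The difficulty is that cross-monotonicity forces the neighbors of a user to pay less when they acquire neighbors of their own. The money collected near a user may then be too little to build anything there. We show that such a user can be sent farther away, to a place where the available money has grown exponentially with the distance. This surplus pays for correcting the detour.

Several ingredients have precedents. Terminals stop growing when they can reach their partners, as in [9]. The packing argument is of the kind used in [1], the aggregation step is in the spirit of [5, 11], and the random clustering is adapted from [12]. The closest construction is the rounding of [4]. It also places centers at geometrically spaced cost levels, sweeps through length scales, and pays with a potential that drops when clusters merge. Its centers are derived from an LP solution for the whole user set, whereas ours have to be financed by monotone payments.

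## 2 Problem Definitions

In the *buy-at-bulk game* we are given an undirected multigraph in which edge $e$ has a rational *buying cost* $c_e\ge0$ and a rational *length* $\ell_e\ge 0$. User $j$ has a rational demand $w_j>0$ and two *terminals* $s_j,s'_j$ in the same component. A solution for $Q$ consists of an $s_j$–$s'_j$ path $P_j$ for each $j\in Q$. Its cost is

$$c\Big(\bigcup_{j\in Q}P_j\Big)+\sum_{j\in Q}w_j\,\ell(P_j).$$

The second term is the *rent*. In the *single-source game* all $s'_j$ lie at a common root. Terminals are distinct objects even if they lie at the same vertex, and $w_v$ denotes the demand of the user owning terminal $v$. Logarithms are binary.

By a standard reduction, this model covers edges that cost $f_e(x)$ under load $x$, where $f_e$ is nondecreasing and subadditive, $f_e(0)=0$, and $f_e$ is given by an oracle. For every power of two $y$ between $\min_jw_j/2$ and $w(U)$, introduce a copy of $e$ with buying cost $f_e(y)$ and length $f_e(y)/y$. The quantity $f_e(y)(1+x/y)$ is always at least $f_e(x)$, and it is at most $3f_e(x)$ if $y\le x<2y$. So our positive results carry over after dividing the shares by $3$.

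## 3 Single-Source Game

We first show that a logarithmic loss cannot be avoided. The averaging argument follows [7]. Costly paths with free connectors of increasing length also occur in the integrality gap of [4], which draws on [3].

Fix $r\ge2$. A *position* $y\in\{1,\dots,2^r-1\}$ has *rank* $i$ if it is an odd multiple of $2^{r-i}$. There are $2^{i-1}$ positions of rank $i$.

For each $a\in[r]^r$ the graph has a *line*: a path that starts at the root, which is position $0$, and has a private vertex at every other position. Line edges have buying cost $1$ and length $0$.

For each position $y$ and each $b\in[r]$ there is a user $(y,b)$ at a new vertex. If $y$ has rank $i$, she has demand $(2r)^{r-i}$. She is joined to position $y$ of every line with $a_i=b$ by a *leg* of buying cost $0$ and length $r^{i-r-1}$. Her rent is thus $2^{r-i}/r$ on a leg of rank $i$, and at least $2^{r-i}$ on a leg of higher rank.

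**Lemma 1.** *For every competitive cross-monotonic method $\xi$ there is a nonempty set $Q$ with $\sum_{j\in Q}\xi_j(Q)\le 8C^*(Q)/r$. The same holds if each user is replaced by as many unit-demand users as her demand.*

*Proof.* Let $Q_a$ be the set of users with a leg to line $a$. Buying this line shows that $C^*(Q_a)\le 2^r+2^{r-1}\le2^{r+1}$. Let $S_i(a)$ be the total share in $Q_a$ of the users of rank $i$. For some $i$, the average of $S_i(a)$ over all $a$ is at most $2^{r+1}/r$. Hence there are vectors $a^1,\dots,a^r$ that differ only in coordinate $i$, with $a_i^b=b$ and $\sum_bS_i(a^b)\le2^{r+1}$.

Let $Q=\bigcup_bQ_{a^b}$. By cross-monotonicity, the users of rank $i$ pay at most $2^{r+1}$ in $Q$. All other users of $Q$ belong to $Q_{a^1}$, so they also pay at most $2^{r+1}$.

The set $Q$ contains all $r2^{i-1}$ users of rank $i$. Consider one of them, $(y,b)$. Either she pays rent at least $2^{r-i}$ on a leg of higher rank, or her path uses $2^{r-i}$ edges between positions $y-2^{r-i}$ and $y+2^{r-i}$ of a line with $a_i=b$. These edge sets are disjoint for different users of rank $i$. Therefore $C^*(Q)\ge r2^{r-1}$.

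With unit demands, either all copies of $(y,b)$ use a leg of higher rank or one of them uses such line edges. The same bound follows. □

There are $r(2^r-1)$ users before the replacement and at most $(2r)^r$ after it. This proves the following.

**Theorem 1.** *For infinitely many $n$ there is a single-source game with $n$ users in which every competitive cross-monotonic method recovers, for some $Q$, only an $O(1/\log n)$-fraction of $C^*(Q)$. For unit demands the statement holds with $O(\log\log n/\log n)$.*

## 4 Buy-at-Bulk Game

Users with $C^*(\{j\})=0$ are served for free and ignored. By scaling, independently of $Q$, we assume that $w_j\ge1$ and $C^*(\{j\})\ge w(U)$ for all $j$.

Fix a nonempty set $Q$, and let $k=|Q|$ and $h=\lceil\log 2k\rceil$. We only use that $h\ge\log 2k$ and that $h$ does not decrease as $Q$ grows. Let $\gamma\ge2$ be an integer constant, to be fixed in Lemma 8.

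### 4.1 Ghost Process

The process runs in *phases* $t=1,2,\dots$, with length scale $L_t=\gamma^t$. Let $\delta_{t,i}$ be the shortest path distance under the edge weights

$$c_e/2^i+\ell_e/L_t .$$

It is nonincreasing in both $t$ and $i$. The terminals of user $j$ *need level $i$* in phase $t$ if $\delta_{t,i}(s_j,s'_j)>2$. The *ball* $N_{t,i}(v)$ is the set of terminals $u$ of $Q$ with $\delta_{t,i}(u,v)\le 8$.

Every terminal $v$ has a *level* $\operatorname{lev}(v)$, initially $0$. In phase $t$ it has the *budget* $B_v=hw_vL_t$. The phase consists of *stages* $i=1,2,\dots$, and it ends after stage $i$ if no terminal has level at least $i$.

The *candidates* of stage $i$ are the terminals that have level $i-1$ and need level $i$. Let $K$ be the set of candidates. They are treated simultaneously as follows.

- The *price* $\pi_v(t,i)$ is zero if some terminal in $N_{t,i}(v)$ had level at least $i$ at the start of the phase. It is also zero if the terminals in this ball deposited at least $2^i$ in total on level $i$ in earlier phases. Otherwise,
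$$\pi_v(t,i)=2^i\,\frac{B_v}{B(K\cap N_{t,i}(v))}.$$
- If the prices of $v$ in this phase, including the present one, sum to at most $B_v$, then $v$ *advances* to level $i$. Otherwise $v$ *deposits* $B_v$ on level $i$.

A terminal is *done* at the end of a phase if it does not need level $\operatorname{lev}(v)+1$. It is then never a candidate again. Let $t_j$ be the first phase at whose end both terminals of $j$ are done. We define

$$\xi_j(Q)=\frac{w_jL_{t_j}}{5\gamma},\qquad Z=\sum_{j\in Q}w_jL_{t_j}.$$

**Lemma 2.** *The cost shares can be computed in polynomial time.*

*Proof.* When level $i$ is first reached, $2^i$ is at most the sum of all budgets so far. This bounds the number of stages. Once $L_t\ge\max(\ell(E),2c(E))$, every needed level has $2^i<c(E)$. Since $\pi_v(t,i)\le2^i$, every terminal can then afford all levels it needs. □

### 4.2 Cross-Monotonicity

**Lemma 3.** *Let $Q'\subseteq Q$, and let $v$ be a terminal of $Q'$. After every stage, the level of $v$ in the run for $Q$ is at least its level in the run for $Q'$. If $v$ is a candidate in stage $i$ of phase $t$ for $Q'$, then for $Q$ it either had level at least $i$ at the start of the phase or is a candidate with no larger price. In particular, $\xi$ is cross-monotonic.*

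*Proof.* We use induction over the stages of all phases. Let $v$ be a candidate in stage $i$ for $Q'$. For $Q$ it has level at least $i-1$. If its level is at least $i$, this was already so at the start of the phase. So assume that it is a candidate for $Q$ as well.

Suppose its price for $Q$ is positive. Then no terminal in its ball had level at least $i$ at the start of the phase, in either run. By induction, every candidate for $Q'$ in the ball is a candidate for $Q$. Likewise, every earlier level-$i$ deposit made in the ball for $Q'$ was also made for $Q$, and was at least as large. So the price for $Q'$ is positive and at least as large.

If $v$ was a candidate for $Q$ in an earlier stage $i'$ of this phase, its level for $Q'$ was then at most $i'-1$. As it has since reached level $i-1$, it was a candidate for $Q'$ in stage $i'$ too. Thus its prices for $Q$ have no larger sum, and its budget is no smaller. If it advances for $Q'$, it advances for $Q$.

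Finally, the needed levels do not depend on the set of users. So a terminal that is done for $Q'$ is done for $Q$. □

### 4.3 Competitiveness

Fix an optimal solution $(P_j)$ for $Q$, and let $c^*$ be its buying cost.

**Lemma 4.** *Fix $i$. Let $X$ be a set of terminals, each with a phase $t(v)$ in which it needs level $i$, such that the optimal path of its user has length at most $L_{t(v)}$. Then $X$ can be partitioned into at most $c^*/2^i$ classes such that $\delta_{t(v),i}(u,v)\le8$ whenever $u,v$ lie in the same class and $t(u)\le t(v)$.*

*Proof.* View each edge as a segment along which cost and length are spread uniformly. The optimal path starting at $v\in X$ has buying cost more than $2^i$, because $v$ needs level $i$. Take its prefix of buying cost exactly $2^i$.

Scan $X$ by nondecreasing $t(v)$. If the prefix of $v$ meets the prefix of an existing leader, put $v$ in the class of that leader. Otherwise make $v$ the leader of a new class. The prefixes of the leaders are disjoint, so there are at most $c^*/2^i$ classes. Two members $u,v$ with $t(u)\le t(v)$ are joined through three prefixes, of total buying cost at most $3\cdot2^i$ and total length at most $3L_{t(v)}$. □

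**Lemma 5.** *We have $Z\le5\gamma C^*(Q)$, so $\xi$ is competitive.*

*Proof.* Users with $t_j=1$ contribute at most $\gamma w(U)\le\gamma C^*(Q)$ to $Z$. Users with $t_j>1$ and $L_{t_j-1}<\ell(P_j)$ contribute at most $\gamma$ times the optimal rent.

For every other user, choose a terminal $v$ that is not done at the end of phase $t(v)=t_j-1$. Let $B_v$ be its budget in that phase. For each stage $i$ of that phase in which $v$ is a candidate, define the *charge* $q_v(i)=\min(\pi_v(t(v),i),B_v)$. All other charges are zero. Since $v$ failed to advance at some stage, $\sum_iq_v(i)\ge B_v$.

Fix $i$ and apply Lemma 4 to the terminals with $q_v(i)>0$. In one class, let $v$ have the latest phase. Its price was positive. So each member $u$ with an earlier phase failed to reach level $i$ and deposited $B_u\ge q_u(i)$, and these deposits sum to less than $2^i$. The members with the same phase as $v$ lie in each other's balls, so their prices sum to at most $2^i$. The total charge on level $i$ is therefore at most $2c^*$, and it is zero if $2^i>c^*$.

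The levels with $2^i\le c^*/k$ contribute at most $2c^*/k$ per terminal, and at most $h$ other levels remain. Hence $\sum_vB_v\le2c^*+2hc^*$. The corresponding users contribute $\gamma\sum_vB_v/h\le4\gamma c^*$ to $Z$. □

### 4.4 Algorithm

The algorithm knows the complete run of the ghost process. It goes through the phases again and buys edges. Put $i_0=\lfloor\log(Z/k)\rfloor\ge0$.

In phase $t$, a *$(\mu,\nu)$-walk* is a walk of length at most $\nu L_t$ whose edges not yet bought have buying cost at most $\mu$. Thus $v$ has an $(8\cdot2^i,8)$-walk to each member of $N_{t,i}(v)$. Walks are shortcut to paths when they are stored. No constant hidden in the parameters of a walk will depend on $\gamma$.

We maintain a set of *stations*. A station is a triple $(z,i,x)$ consisting of a vertex, an integer *level*, and an integer *slack* $x\ge0$. We write $x(p)$ for the slack of $p$, and call $p$ *plain* if $x(p)=0$. The *value* of the station is $2^i512^x$. It can be thought of as money kept at $z$. A station with slack may be farther from the terminals that use it, but it holds more money.

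Deposits may become *spent* during the algorithm. A terminal $v$ is *entitled* to level $i\ge-5$ if $i\le\operatorname{lev}(v)$ or if $v$ owns a spent deposit on level $i$. These levels form an interval. We maintain the following.

**Invariant.** *At the start of each phase, if $v$ is entitled to level $i$, it has a station $p(v,i)$ of level $i$ and a $(2^i,\,1+x(p(v,i)))$-walk to it.*

Initially we put plain stations of levels $-5,\dots,0$ at every terminal. Phase $t$ has four steps.

**Step 1: Assignment.** Consider each pair $(v,i)$ such that $v$ advances to level $i$ in this phase, and let $N=N_{t,i}(v)$.

(a) If some $u\in N$ was entitled to level $i$ at the start of the phase, set $p(v,i)=p(u,i)$.

(b) Otherwise, suppose that the level-$i$ deposits made in $N$, up to and including this phase, total at least $2^{i-1}$. None of them was spent in an earlier phase. We treat these pairs one at a time. If one of the deposits has been spent by now, let $p(v,i)$ be the station it was spent on. If not, spend them all on a station $p(v,i)=(v,i,1)$. Owners of these deposits whose level is still below $i$ receive this station as well.

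(c) Otherwise the price of $v$ was positive and at most $B_v$, so $B(K\cap N)\ge2^i$. The candidates in $N$ that did not advance deposited less than $2^{i-1}$. Hence the set $g(v,i)$ of terminals in $N$ that advance to level $i$ in this phase satisfies

$$B(g(v,i))\ge2^{i-1},\qquad \frac{2^iB_v}{B(g(v,i))}\le2\pi_v(t,i).\tag{1}$$

Every station $p(v,i)$ fixed so far is reached by a $(16\cdot2^i,16(1+x))$-walk, where $x$ is its slack. The next step deals with case (c).

**Step 2: Aggregation.** Let $X$ be the union of the sets $g(v,i)$. For $u\in X$, let $J_u$ be the largest $i$ such that $u$ lies in some $g(v,i)$. We form three kinds of *groups* $g\subseteq X$, each with two parameters $\lambda(g)$ and $x(g)$.

- Each set $g(v,i)$ is a group with $\lambda=2^i$ and $x=0$.
- Let $p$ be a station of level $i\ge0$. The terminals $u\in X$ with $i<J_u$ for which $p(u,i)=p$ is already fixed, if there are any, form a group with $\lambda=2^i$ and $x=x(p)$.
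- Each singleton $\{u\}\subseteq X$ is a group with $\lambda=x=0$.

Any two members of a group $g$ are joined by a $(32\lambda(g),32(1+x(g)))$-walk. For $0\le i<J_u$, terminal $u$ has an *own group* with $\lambda=2^i$. This is $g(u,i)$ if $(u,i)$ falls under case (c), and the group of $p(u,i)$ otherwise. Define

$$m(g)=\lfloor\log B(g)\rfloor,\qquad\sigma(g)=m(g)-2x(g),\qquad\tau(g)=m(g)-x(g).$$

For an integer $\theta$, let $\lambda(u,\theta)$ be the minimum of $\lambda(g)$ over the groups $g\ni u$ with $\sigma(g)>\theta$. It is $\infty$ if there is no such group.

For each pair $(m,x)$, scan the groups with these parameters by nondecreasing $\lambda$, and *select* a group if it is disjoint from those already selected for $(m,x)$. Every group $g$ then meets a selected group $g^*$ with the same $m$ and $x$ and with $\lambda(g^*)\le\lambda(g)$.

A selected group $g$ is *final* if its members with $\lambda(u,\tau(g))=\infty$ hold more than half of $B(g)$. Its *head* is then an arbitrary member. Otherwise its head is a member $u$ that minimizes $\lambda(u,\tau(g))$. If $f$ is a group attaining this minimum, we call $f^*$ the *successor* of $g$. We buy a $(64\lambda(f),64(1+x(f)))$-walk from the head of $g$ to the head of $f^*$. Note that

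$$\tau(f^*)=\sigma(f)+x(f)\ge\tau(g)+1+x(f).\tag{2}$$

For a pair $(v,i)$ of case (c), follow successors from $g(v,i)^*$ to a final group $f$, and let $d=\tau(f)-i+1$. By (1) and (2), we have $d\ge0$, and $v$ has a $(40\cdot2^i,40+64d)$-walk to the head of $f$. We create at this head a station $p(v,i)$ of level $i$ and slack $1+\lfloor d/18\rfloor$.

At this point, whenever $v$ is entitled to level $i$,

$$v\text{ has a }\big(64\cdot2^i,\;O(1+x(p(v,i)))\big)\text{-walk to }p(v,i).\tag{3}$$

We now determine which stations can release money in this phase. A plain station $p$ of level $i$ is *movable* if there is another station $q$, its *target*, with the following two properties.

- Either $q$ has level $i$, or $q$ has level $i+1$ and there is no plain station of level $i+1$ at the vertex of $p$.
- The distance from $p$ to $q$ is at most $A$ under the weights $c_e/2^i+\ell_e/((1+x(q))L_t)$, where bought edges have $c_e=0$.

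Here $A$ is a constant large enough for the walks exhibited in Lemmas 6 and 7. A station is *backed* if it has positive slack, or if its vertex carries a movable station of the same or a higher level. Let $Y_t$ be the total value of the backed stations.

**Step 3: Routing.** We connect the users with $t_j=t$. For such a user let $I=\min(\operatorname{lev}(s_j),\operatorname{lev}(s'_j))$. If her two terminals have the same plain station at some level in $[i_0,I]$, let $I_j$ be one less than the lowest such level. Otherwise let $I_j=I$.

In both cases $s_j$ and $s'_j$ are joined by an $(O(2^{I_j}),O(1))$-walk. In the first case this follows from (3), and in the second from $\delta_{t,I+1}(s_j,s'_j)\le2$. If $I_j<i_0$, we buy this walk and route $j$ on it.

The terminals of the remaining users are the vertices of an auxiliary graph $\Gamma$. Such a terminal $v$ of user $j$ is an *anchor* of the stations $p(v,i)$ with $i_0\le i\le I_j$. Each edge of $\Gamma$ has a level and a size.

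- The two terminals of $j$ are joined by an edge of level $I_j$ and size $1$.
- Any two anchors of a station $(z,i,x)$ are joined by an edge of level $i$ and size $1+x$.

An edge of level $i$ and size $s$ stands for an $(O(2^i),O(s))$-walk. Both its ends are anchors at all levels from $i_0$ to $i$. Let $d_\Gamma$ be the distance with respect to sizes.

Each vertex $o$ of $\Gamma$ independently draws an integer $R_o\ge0$ with $\mathbf P[R_o\ge y]=2^{-y}$ for $y=0,1,\dots$. Put $\varphi(v)=\max_o(R_o-d_\Gamma(o,v))\ge0$. The *cluster* of $o$ is

$$\{v:\ R_o-d_\Gamma(o,v)\ge\varphi(v)-2\}.$$

The function $\varphi$ is $1$-Lipschitz. Hence a cluster contains every shortest path from one of its members to $o$. Moreover, if $o$ attains $\varphi(s_j)$, its cluster contains both $s_j$ and $s'_j$.

For every $o$ and every station $p=(z,i,x)$ with an anchor in the cluster of $o$, we buy one *parent walk*. Let $\eta(p)=i+x$. Let $v_0$ be an anchor of $p$ in the cluster that is closest to $o$, and let $v_0,v_1,\dots$ be a shortest path in $\Gamma$ to $o$. Let $y$ be the first index such that $v_y=o$ or the edge $v_yv_{y+1}$ has level greater than $\eta(p)-y$. The parent walk goes from $p$ through $v_0,\dots,v_y$. If $v_y\ne o$, it continues to the station

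$$q=p\big(v_y,\ \eta(p)-y+1\big).$$

Here $v_y$ is an anchor of $q$. Indeed, the level of $q$ is at most that of the edge $v_yv_{y+1}$. It is at least $i_0$, because $\eta(p)\ge i_0$ and, if $y>0$, the preceding edge has level at most $\eta(p)-y+1$.

To route $j$, take a cluster that contains both her terminals. Buy the walk from each terminal $v$ to $p(v,i_0)$, and follow the parent walks of this cluster from there to $o$.

**Step 4: Maintenance.**

(i) For each backed plain station $p$ that equals $p(v,i-6)$ for some terminal $v$ entitled to level $i$, choose one such $v$. Buy the walk from $p$ through $v$ to $p(v,i)$.

(ii) Choose a set $S$ of movable stations that contains none of their targets and has at least a quarter of the value of all movable stations. Taking the marked stations with unmarked targets under a uniformly random marking achieves this in expectation, and conditional expectations make the choice deterministic. For each $p\in S$, buy the walk to its target $q$ and delete $p$. After all deletions, if $q$ is plain and one level higher than $p$, add a plain station of the level of $p$ at the vertex of $q$.

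(iii) Simultaneously replace each station $(z,i,x)$ with $x\ge1$ by the stations $(z,i-1,x-1)$, $(z,i,x-1)$ and $(z,i+6,x-1)$.

### 4.5 Analysis

**Lemma 6.** *Suppose that after Step 2 terminal $v$ is entitled to levels $i\le i'$, and that $p(v,i)$ is not backed. Then $p(v,i')$ is not backed and lies at the same vertex.*

*Proof.* It suffices to treat $i'=i+1$. Let $p=p(v,i)$, which is plain, and let $q=p(v,i+1)$. By (3) they are joined by an $(O(2^i),O(1+x(q)))$-walk.

If there is no plain station of level $i+1$ at the vertex of $p$, then $p$ is movable. If there is such a station $p^+$ and $q\ne p^+$, then $p^+$ is movable. Either way $p$ would be backed. So $q=p^+$, and $p^+$ is not backed because $p$ is not. □

**Lemma 7.** *Every station that has a group in Step 2 or an anchor in Step 3 is backed.*

*Proof.* By Lemma 6 it suffices to consider the stations $p(u,J_u)$ for $u\in X$, and $p(v,I_j)$ for the terminals $v$ in $\Gamma$. Assume that the station in question is plain.

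Let $u\in g(v,J_u)$. The station $q=p(v,J_u)$ has positive slack. By (3) it is joined to $p(u,J_u)$ by an $(O(2^{J_u}),O(1+x(q)))$-walk through $v$ and $u$. So $p(u,J_u)$ is movable.

Now let $v$ be a terminal of $j$. By the choice of $I_j$, the other terminal of $j$ has a different station $q$ at level $I_j$. The two stations are joined by an $(O(2^{I_j}),O(1+x(q)))$-walk. So $p(v,I_j)$ is movable. □

**Lemma 8.** *If $\gamma$ is a sufficiently large constant, the invariant holds at the start of every phase.*

*Proof.* Let $v$ be entitled to level $i$ at the end of phase $t$. If $i\le0$, start with the walk to $p(v,i)$ given by the invariant. If $i\ge1$, start with the walk (3) to $p=p(v,i-6)$, whose unbought cost is at most $2^i$, and distinguish three cases.

- If $p$ has positive slack, stop. Step 4(iii) creates a station of level $i$ at this vertex.
- If $p$ is plain and backed, append the walk bought in Step 4(i). It ends at a station of level $i$.
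- If $p$ is not backed, then by Lemma 6 we are already at the plain station $p(v,i)$.

If we have arrived at a level-$i$ station of $S$, append the walk to its target. Only bought edges have been appended. Every station visited, except possibly the last, is plain. If the last one has slack $x$, the walk has length $O(1+x)L_t$.

After Step 4, the end vertex carries a station of level $i$ and slack $x'=\max(x-1,0)$. We take this station as $p(v,i)$. Since $1+x\le2(1+x')$, the length is at most $(1+x')L_{t+1}$ if $\gamma$ is large enough. □

**Lemma 9.** *The walks bought in Step 2 cost $O(B(X)+Y_t)$. The stations created in Step 2 have total value $O(B(X))$.*

*Proof.* For $u\in X$ let

$$\Pi_u=B_u\sum_{\theta:\ \lambda(u,\theta)<\infty}\lambda(u,\theta)\,2^{-\theta}.$$

Consider a selected group $g$ that is not final, with $\tau(g)=\theta$ and $x(g)=x$. Its members with finite $\lambda(u,\theta)$ hold budget at least $2^{\theta+x-1}$. So its walk costs at most

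$$64\min_{u\in g}\lambda(u,\theta)\le64\cdot2^{1-x}\sum_{u\in g:\ \lambda(u,\theta)<\infty}B_u\lambda(u,\theta)2^{-\theta}.$$

For fixed $(\theta,x)$ the selected groups are disjoint. The total cost is therefore at most $256\sum_u\Pi_u$.

We bound $\Pi_u$. Because of the singleton group, $\lambda(u,\theta)=0$ for $\theta<\lfloor\log B_u\rfloor$. The terms with $\lambda(u,\theta)=1$ thus contribute at most $4\le4B_u$. If $\lambda(u,\theta)=2^{i+1}$ with $i\ge0$, then $i<J_u$, and the own group $g$ of $u$ with $\lambda(g)=2^i$ must have $\sigma(g)\le\theta$. For fixed $i$ these terms contribute at most

$$2^{i+2}\,2^{-\sigma(g)}B_u\le8\cdot2^i\,4^{x(g)}\frac{B_u}{B(g)}.$$

If $g=g(u,i)$, this is at most $16\pi_u(t,i)$ by (1). The prices at which $u$ advances sum to at most $B_u$. If $g$ is the group of a station, summing over its members gives at most $8$ times the value of that station, which is backed by Lemma 7. Hence $\sum_u\Pi_u=O(B(X)+Y_t)$.

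Next let $f$ be a final group with $\tau(f)=\theta$ and $x(f)=x$. Then

$$2^\theta\le2^{1-x}\sum_{u\in f:\ \lambda(u,\theta)=\infty}B_u.$$

Let $\sigma_u$ be the largest value of $\sigma$ on a group containing $u$. If $u$ appears in this sum, then $\theta-x\le\sigma_u\le\theta$. For fixed $u$ and $x$ this leaves $x+1$ values of $\theta$. Summing over the final groups gives

$$\sum_f2^{\tau(f)}\le B(X)\sum_{x\ge0}(x+1)2^{1-x}=8B(X).$$

For each $d\ge0$ we create at most one station on account of $f$. Its value is at most $512\cdot2^{i+d/2}=512\cdot2^{\tau(f)+1-d/2}$. These values sum to $O(2^{\tau(f)})$. □

**Lemma 10.** *We have $\sum_tY_t=O(hZ)$, and every station has value $O(hZ)$. Steps 2 and 4 cost $O(hZ)$ over all phases.*

*Proof.* Let $\Psi$ be the total value of all stations, where a plain station counts twice if there is no plain station one level higher at its vertex. We call such a station *uppermost*. Initially $\Psi\le6k\le6Z$.

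The terminals of $j$ advance or deposit only in phases $t\le t_j$. Over all users, the budgets of these phases sum to at most $4hZ$. A station created in Step 1 has value at most $1024$ times the deposits spent on it. Together with Lemma 9, this shows that Steps 1 and 2 raise $\Psi$ by $O(hZ)$ in total.

Consider Step 4(ii) and a station $p\in S$ of level $i$. Its deletion releases $2^i$, or $2^{i+1}$ if it is uppermost. It makes at most one other station uppermost, which adds $2^{i-1}$. A station is added on its account only if $p$ was uppermost. That station lies directly below the surviving plain target, so it adds at most $2^i$. Hence $\Psi$ drops by at least half the value of $S$.

In Step 4(iii), a station is replaced by three stations that contribute at most $2(\frac12+1+64)/512<\frac12$ of its value.

The backed plain stations have at most twice the value of the movable ones. So Step 4 lowers $\Psi$ by at least $Y_t/16$. This proves the first two claims. In Step 4, each backed plain station buys at most two walks, each costing a constant times its value. The last claim now follows from Lemma 9. □

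**Lemma 11.** *The expected buying cost of Step 3 over all phases is $O(hZ)$.*

*Proof.* The walks bought for individual users cost $O(2^{i_0})$ per user, hence $O(Z)$ in total. A parent walk of $p=(z,i,x)$ costs $O(2^{i+x})$, since the successive edges of $\Gamma$ on it have levels at most $\eta(p),\eta(p)-1,\dots$.

Fix an anchor $v$ of $p$. If the cluster of $o$ contains an anchor of $p$, then

$$R_o-d_\Gamma(o,v)\ge\varphi(v)-4-2x.$$

Condition on all draws except $R_o$. By the geometric distribution, this event is at most $2^{5+2x}$ times as likely as the event that $o$ is the unique vertex attaining $\varphi(v)$. The latter events are disjoint for different $o$. So $p$ buys at most $2^{5+2x}$ parent walks in expectation, at expected cost $O(2^i8^x)$.

By Lemma 7 these costs sum to $O(Y_t)$, conditioned on the earlier phases. Lemma 10 holds for every outcome of the draws, and the claim follows. □

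**Lemma 12.** *The route of user $j$ has expected length $O(hL_{t_j})$.*

*Proof.* The claim is clear if $I_j<i_0$. Otherwise consider the cluster, with center $o$, in which $j$ is routed. By Lemma 10 and $2^{i_0}>Z/(2k)$, every station $p$ with an anchor satisfies

$$i_0\le\eta(p)\le i_0+O(h),\qquad x(p)=O(h).$$

Let $D(p)\le R_o+2$ be the distance from $o$ to the closest anchor of $p$ in the cluster. Consider a parent walk from $p$ to a station $q$, and let $\Lambda=D(p)-d_\Gamma(o,v_y)\ge y$. The walk has length $O(1+x(p)+\Lambda+x(q))L_t$. We have $D(q)\le D(p)-\Lambda$ and $\eta(q)=\eta(p)-y+1+x(q)$. So along this walk the quantity $2D-\eta$ drops by at least

$$2\Lambda-y+1+x(q)\ge1+\Lambda+x(q).$$

This quantity ranges over an interval of length $O(R_o+h)$. Thus the parent walks reach $o$, and the terms $1+\Lambda+x(q)$ sum to $O(R_o+h)$. Each term $x(p)$ is either the term $x(q)$ of the preceding walk or the slack $O(h)$ of the first station. The walk to the first station and the last walk to $o$ add $O(R_o+h)L_t$. Finally, $\mathbf E[\max_oR_o]=O(\log2k)$. □

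By Lemmas 10, 11 and 12, buying cost and rent together are $O(hZ)$ in expectation. The numbers of phases, levels, slacks, stations and groups are polynomial. Since $Z$ is known, we can repeat the algorithm until the cost is at most twice this bound. By Markov's inequality, at most two runs are needed in expectation. With Lemmas 2, 3 and 5 we obtain the main result.

**Theorem 2.** *For the undirected buy-at-bulk game with arbitrary pairs and demands, the shares $\xi_j(Q)=w_jL_{t_j}/(5\gamma)$ are cross-monotonic, competitive, and computable in deterministic polynomial time. In expected polynomial time one can construct a solution for $Q$ of whose cost they recover an $\Omega(1/\log2|Q|)$-fraction.*

## 5 Efficiency

The *social cost* of serving $Q$ is $C(Q)+\sum_{j\notin Q}u_j$. Following [15], a method is *$\alpha$-summable* if $\sum_m\xi_m(Q_m)\le\alpha C^*(Q)$ for every $Q$ and every numbering $1,\dots,k$ of its users, where $Q_m=\{1,\dots,m\}$. In this section we use the same value $h=\lceil\log2n\rceil$ for all $Q$. The proofs of Section 4 then give recovery of a $1/\beta$-fraction with $\beta=O(\log n)$.

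**Lemma 13.** *With this choice of $h$, the method is $O(\log(n\Delta)\log\log n)$-summable.*

*Proof.* We follow the proof of Lemma 5 with an optimal solution for $Q$, but take the phase $t_m$ and the charges of user $m$ from the run for $Q_m$. We discard the same two kinds of users, and also those with $\xi_m(Q_m)\le C^*(Q)/k$. Their shares total $O(C^*(Q))$. As $\xi_m(Q_m)\le C^*(Q)$, the remaining users have only $O(\log(n\Delta))$ different phases.

The levels with $2^i\le c^*/k$ again contribute at most $2c^*$. On the at most $h$ other levels, the charges of $v$ that are below $B_v/(2h)$ total at most $B_v/2$. Call the remaining charges *large*.

Fix a phase, a level $i$, and a class of Lemma 4 consisting of terminals with large charges. List its members $v_1,v_2,\dots$ in the order of their users, and let $W_l=B_{v_1}+\dots+B_{v_l}$. The price of $v_l$ is positive in its own run. By Lemma 3, all of $v_1,\dots,v_l$ are therefore candidates in that run. So the charge of $v_l$ is at most $B_{v_l}\min(1,2^i/W_l)$. As it is large, $W_l\le2h2^i$. The charges in the class thus total at most

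$$\int_0^{2h2^i}\min(1,2^i/s)\,ds=2^i(1+\ln2h).$$

Summing over classes, levels and phases gives $\sum_vB_v/h=O(\log(n\Delta)\log 2h)\,c^*$. □

We now apply the argument of [15]. Let the mechanism serve $Q$, and let $Q^*$ be a set of optimal social cost. Numbering the users of $Q^*\setminus Q$ in reverse order of removal shows that their utilities sum to at most $\alpha C^*(Q^*)$. Cross-monotonicity and competitiveness give

$$C(Q)\le\beta\Big(C^*(Q^*)+\sum_{j\in Q\setminus Q^*}u_j\Big).$$

Hence the social cost is at most $\alpha+\beta$ times the optimum.

Conversely, given any competitive cross-monotonic method, take the set $Q$ of Lemma 1. Set $u_j=\xi_j(Q)$ on $Q$ and $u_j=0$ elsewhere. The mechanism serves all of $Q$, while serving nobody has social cost at most $8C^*(Q)/r$.

**Theorem 3.** *The undirected buy-at-bulk game with $n$ users and demand ratio $\Delta$ has a competitive group-strategyproof mechanism, running in expected polynomial time, that recovers an $\Omega(1/\log n)$-fraction of the cost and approximates the social cost within $O(\log(n\Delta)\log\log n)$. Even with unit demands and a single source, the Moulin–Shenker mechanism of any competitive cross-monotonic method has worst-case social cost ratio $\Omega(\log n/\log\log n)$.*
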